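\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\fil}{fill}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bf Space-filling sliced Latin hypercube designs exist for arbitrary run sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sliced Latin hypercube design stratifies each single factor, both within every slice and overall. Integration and emulation also require the factors to be jointly well spread. We prove that, for any fixed number of factors and any list of slice sizes, one sliced Latin hypercube design meets the three standard space-filling criteria at once. In every projection onto two or more factors, every slice and the whole design have separation distance and fill distance of the optimal order, and star discrepancy that is optimal up to a logarithmic factor. The constants depend only on the number of factors, and not on the number or sizes of the slices. This is an existence theorem, and its constants are large. Bounds on column correlations and on the effect of losing slices follow from it.
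\end{abstract}

\section{Introduction}

Computer experiments are often run at the points of a Latin hypercube design \citep{mckay}. Call $(0,1/m],\ldots,((m-1)/m,1]$ the $m$-bins. A design with $m$ runs is a Latin hypercube design if no two entries of a column share an $m$-bin. \citet{qian} introduced sliced Latin hypercube designs, in which the whole design and each of $t$ slices have this property. A slice may serve one computer, one level of a qualitative factor or one level of accuracy, so the application usually dictates the sizes $n_1,\ldots,n_t$. \citet{xu} proved that such designs exist for every list of sizes.

That theorem concerns one factor at a time. The joint behavior of the factors is usually judged by separation distance and fill distance \citep{johnson} for emulation, and by discrepancy for integration. For equal slices, \citet{ba} and \citet{chen} searched numerically for a compromise between the criterion of the whole design and those of the slices. \citet{zhang} extended numerical optimization to arbitrary sizes. Algebraic constructions, such as those of \citet{yin}, \citet{yang} and \citet{hegongli}, need special run sizes, and the sliced designs of \citet{he19} are not Latin hypercube designs. Without slices, \citet{he21} obtained separation of the optimal order on all projections, and \citet{dick} combined good separation, fill distance and discrepancy in lattice point sets. These results leave open whether the slices and the whole design must compete when the sizes are arbitrary.

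We show that, in order of magnitude, they need not. For $p$ factors and any $n_1,\ldots,n_t$, there is a sliced Latin hypercube design with the following property. Take any slice or the whole design, with $m$ runs say, and project it onto any $k\ge2$ factors. Then, up to constants depending only on $p$, its separation distance is at least $m^{-1/k}$, its fill distance is at most $m^{-1/k}$, and its star discrepancy is at most $(\log 2m)^{k+1/2}/m$. Even for unconstrained point sets, the first two orders cannot be improved, and the third can be improved only in the power of the logarithm. We know of no earlier proof that any one of the three bounds can hold for all slices and the whole design with arbitrary run sizes.

The proof treats the choice of permutations as a rounding problem. It uses a signing lemma of \citet{kl}, which comes from their simplification of the proof of the Koml\'os conjecture by \citet{gfl}. Section 2 describes the construction and states the main theorem. Section 3 bounds the correlations, Section 4 compares integration errors, and Section 5 lists what remains open. The Appendix contains the proofs.

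\section{Construction}

Let $n=n_1+\cdots+n_t$, and let $x_a=(x_{a,1},\ldots,x_{a,p})\in(0,1]^p$ be run $a$. For $u\subset\{1,\ldots,p\}$ we always write $k=|u|$, and $\|x\|_u=\max_{l\in u}|x_l|$. A box in the factors $u$ is identified with the cylinder over it in $(0,1]^p$. For a set $X$ of runs, define
\begin{gather*}
\sep_u(X)=\min_{a,b\in X,\ a\ne b}\|x_a-x_b\|_u,\qquad
\fil_u(X)=\sup_{x\in(0,1]^p}\min_{a\in X}\|x-x_a\|_u,\\
\disc_u(X)=\sup_R\left|\frac{|\{a\in X:x_a\in R\}|}{|X|}-\vol(R)\right|,
\end{gather*}
where $R$ ranges over the anchored boxes $\prod_{l\in u}(0,y_l]$.

The construction uses two large integers $L$ and $M\ge2L^7$ that depend only on $p$. Put
\[
K=L^6,\qquad Q=L^7,\qquad M_1=(M!)^p .
\]
A slice is \emph{long} if it has at least $M$ runs, and \emph{short} otherwise. For each short size, set aside fewer than $M_1$ slices so that the number left is a multiple of $M_1$. The slices set aside are \emph{spare}. They hold $n_0\le M^2M_1$ runs.

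The remaining slices of one size form a \emph{class} $c$, with $r_c$ slices of size $m_c$ and $N_c=r_cm_c$ runs. The classes with $2^s\le N_c<2^{s+1}$ form the \emph{band} $Y_s$. Since the $m_c$ are distinct, there are at most $(2n)^{1/2}$ classes, and fewer than $N$ of them have $N_c<N$. In particular $|Y_s|\le4^{s+1}$. We first choose the levels, which will be the same in every column.

\begin{proposition}\label{pro:levels}
There are $n$ levels, one in each $n$-bin, consisting of the spare levels $(i-1/2)/n_0$, $1\le i\le n_0$, and a set $G_c$ for each class, such that (i) $G_c$ has exactly one level in each $N_c$-bin; and (ii) for each band $Y$ and each $y\in[0,1]$, the number of levels of $Y$ in $(0,y]$ differs from $|Y|y$ by at most $2$.
\end{proposition}

By Theorem 1 of \citet{xu}, the midpoints of the $n_0$-bins can be divided into one-factor Latin hypercube designs of any sizes that sum to $n_0$. We fix the spare runs in this way. In a short class with slice size $m$, identify the products of $m$-bins with $\mathbb Z_m^p$. Give each slice a coset of the subgroup generated by $(1,\ldots,1)$, one element for each run, and use all cosets equally often. This prescribes the $m$-bin of every entry in the class.

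A \emph{block} is a set of items together with equally many levels. To \emph{split} it is to divide its levels into two sets and divide its items to match. To \emph{halve} it is to split it so that the levels of odd rank go to one side and those of even rank to the other. For $l=1,\ldots,p$, column $l$ is completed in four steps.

\begin{itemize}
\item[Step 1:] For each long class $c$ and each $m_c$-bin $B$, form a block with levels $G_c\cap B$ and one item $(j,B)$ for each slice $j$ of the class. For $h$ decreasing to $0$, halve all blocks with size in $(2^h,2^{h+1}]$. Give each slice the levels matched to its items.
\item[Step 2:] Form new blocks whose items are runs. A long slice with its levels is a block of \emph{width} $1$. In a short class, the runs and levels belonging to one $m_c$-bin are a block of width $1/m_c$. Give each block the \emph{height} $h\ge1$ for which its size lies in $[2^hQ,2^{h+1}Q)$. For $h$ decreasing to $1$, halve all blocks of height $h$ and give the halves height $h-1$. The final blocks, called \emph{leaves}, have between $Q$ and $2Q$ runs.
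\item[Step 3:] Split each leaf into $L$ \emph{pieces}, each with between $K$ and $2K$ consecutive levels of the leaf. Leaves and pieces inherit the width of their original block.
\item[Step 4:] In each piece, number the runs and the levels, and match them by a cyclic shift.
\end{itemize}

\begin{example}
A block with levels $\{1,5,7,11,15,19,21,25,29,33\}/34$ is halved into blocks with levels $\{1,7,15,21,29\}/34$ and $\{5,11,19,25,33\}/34$. Every interval contains nearly the same proportion of the two halves. Hence sending a run to one half or the other hardly changes its chance of ending in a given box. This is why the errors made in successive halvings are summable.
\end{example}

However the items are divided and the shifts are chosen, the outcome is a sliced Latin hypercube design. Our main result says that these choices can be made well.

\begin{theorem}\label{the:main}
For each $p\ge2$ there is a constant $C_p$ with the following property. For all positive integers $t,n_1,\ldots,n_t$, there is a sliced Latin hypercube design in $p$ factors with slice sizes $n_1,\ldots,n_t$ such that, whenever $X$ is a slice or the whole design, $m=|X|$, and $u$ is a set of $k\ge2$ factors,
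\begin{itemize}
\item[(i)] $\sep_u(X)\ge m^{-1/k}/C_p$ if $m\ge2$;
\item[(ii)] $\fil_u(X)\le C_p\,m^{-1/k}$;
\item[(iii)] $\disc_u(X)\le C_p(\log 2m)^{k+1/2}/m$.
\end{itemize}
\end{theorem}

\begin{remark}
Comparing volumes shows that any $m\ge2$ points have $\sep_u\le2m^{-1/k}$ and $\fil_u\ge m^{-1/k}/2$. By \citet{roth}, their discrepancy is at least of order $(\log m)^{(k-1)/2}/m$. For $k=1$, the Latin property bounds the fill distance and the discrepancy by $1/m$. We make no claim about separation when $k=1$, and our levels need not be midpoints.
\end{remark}

\begin{remark}
The main difficulty is uniformity in $t$. If $n_j=j$, adding up optimal discrepancy bounds for the slices gives the whole design a bound no better than order $n^{-1/2}$. Nor can each slice keep the same levels in all columns, as it does in \citet{xu}: if every $n_j=1$, all runs then lie on the diagonal.
\end{remark}

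\section{Correlations}

Under independent uniform permutations, the sample correlation of two columns of an $m$-run slice has standard deviation $(m-1)^{-1/2}$. \citet{xu} reduced these correlations by an iterative method, which they assessed numerically. Theorem~\ref{the:main} gives a bound that holds together with the space-filling properties.

\begin{corollary}\label{cor:corr}
In the design of Theorem~\ref{the:main}, let $X$ be a slice or the whole design, with $m\ge2$ runs. Any two columns of $X$ have sample correlation at most $C(\log2m)^{5/2}/m$ in absolute value, where $C$ depends only on $p$.
\end{corollary}

\section{Theoretical comparison}

Suppose that each slice is run on its own computer, and that the integral of $f$ is estimated by the mean of the available outputs. By the Koksma--Hlawka inequality, the error is at most the star discrepancy times the Hardy--Krause variation of $f$. We consider the two scenarios of \citet{xu}.

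In the first, every computer finishes. For $f$ of bounded variation, Theorem~\ref{the:main} gives an error of order at most $(\log2m)^{p+1/2}/m$, for each slice and for the pooled estimate. With uniform permutations, by contrast, the number of runs of a slice in $(0,\lfloor m/2\rfloor/m]^2$ is hypergeometric, with variance of order $m$. The root-mean-square error for the indicator of this box is then of order $m^{-1/2}$.

In the second scenario some computers fail. The next result shows that no design has a much better worst-case discrepancy in that case.

\begin{theorem}\label{the:fail}
Let $1\le t_0<t$ and $k\ge2$. Let $X$ denote the runs left after at most $t_0$ slices are removed.
(i) For the design of Theorem~\ref{the:main}, every such $X$ satisfies $|X|\disc_u(X)\le C_p(t_0+1)(\log2n)^{k+1/2}$.
(ii) For every design with $t$ nonempty slices, some such $X$ satisfies $|X|\disc_u(X)\ge t_0/16$.
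\end{theorem}

\section{Conclusion}

For a fixed number of factors, arbitrary run sizes and exact Latin constraints cost only a constant factor in separation and fill distance, and at most a logarithmic factor in discrepancy, in all projections onto two or more factors. The constants in our proof are far too large for practical use, and we do not claim an efficient algorithm. Finding one with moderate constants, and determining the best power of the logarithm in Theorem~\ref{the:main}(iii), remain open.

\appendix
\section*{Appendix}
\subsection*{Proofs}

Below, $C$ denotes constants that depend only on $p$, and $C'$ denotes constants that depend only on $p$, $L$ and $M$. We choose $L$ first, as a large multiple of $2000$, and put $\Delta=L/2000$. We then choose $M$. Last we choose a small $\epsilon>0$ and a large $H$, subject in particular to
\begin{equation}\label{eq:const}
2\epsilon\le\min\{(M^2M_1)^{-1},(4QM)^{-1}\},\qquad H\ge 2MM_1 .
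\end{equation}

\subsubsection*{The levels}

The following argument adapts earliest-deadline scheduling \citep{liu} with limited preemption \citep{baruah}.

\begin{proof}[Proof of Proposition~\ref{pro:levels}]
Fix a band with $N$ runs and largest class size $N_{\max}$. For each of its classes, regard each $N_c$-bin as a job that needs time $1/N$. The job becomes available at the left end of the bin, and its deadline is the right end. Divide time into slots of length $1/(N\prod_cN_c)$. Call a job \emph{protected} if, when it first starts, another job has been started and is unfinished. In each slot, run the unfinished protected job if there is one. Otherwise run an available unfinished job with the earliest deadline, if there is one. At most two jobs are in progress at any time.

Suppose that a deadline $e$ is missed, and call a job urgent if its deadline is at most $e$. Let $b$ be the end of the last slot in $(0,e]$ not spent on an urgent job, with $b=0$ if there is none. The urgent work left at time $b$ exceeds $e-b$.

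If $b=0$, or that slot was idle or spent on an unprotected job, all remaining urgent jobs have bins inside $(b,e]$. Their work is at most $\sum_cN_c(e-b)/N=e-b$, a contradiction.

Otherwise the slot was spent on a protected job, which started at a time $b'\ge b-1/N$ by the earliest-deadline rule. All remaining urgent jobs then have bins inside $(b',e]$, so $e-b'\ge1/N_{\max}$. The protected job and the job it interrupted both have bins that strictly contain $(b',e]$. They therefore belong to two different classes, neither of which has a bin inside $(b',e]$. The sizes of these classes add up to at least $N_{\max}$. So the remaining urgent work is at most
\[
(N-N_{\max})(e-b')/N\le e-b'-1/N\le e-b,
\]
again a contradiction. Thus all deadlines are met, and no slot in $(0,1]$ is idle.

Do this for every band, and attach to each job the interval $J=(\text{start},\text{finish}]$, which lies in its bin. Let $W$ be a union of $i$ consecutive $n$-bins. It contains at most $(n-n_0)i/n$ of the intervals $J$, and fewer than $n_0i/n+1$ spare levels. Hence it contains at most $i$ of these objects in all. Each object meets a string of consecutive $n$-bins, so Hall's theorem matches the objects to distinct $n$-bins that they meet. For each job, take a level in the intersection of $J$ with its matched bin. This gives (i). For (ii), both $|Y|y$ and the number of levels of $Y$ in $(0,y]$ lie between the number of jobs finished by time $y$ and that number plus two.
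\end{proof}

\subsubsection*{A rounding lemma}

We use Lemma 1.4 of \citet{kl}. It states that if $Z$ is a finitely supported random vector, and $Z$ and $Z+6v_i$ have total variation distance at most $1/3$ for each $i$, then some signs $\varepsilon_i$ put $EZ+\sum_i\varepsilon_iv_i$ in the convex hull of the support of $Z$.

Say that a finite matrix $A$ has \emph{tolerances} $\tau_r$ if there are vectors $\theta_r,v_i$ of Euclidean norm at most $1$, and numbers $\lambda_r\ge1$, such that
\begin{equation}\label{eq:tol}
A_{ri}=\frac{\tau_r}{\lambda_r}\langle\theta_r,v_i\rangle,\qquad
\sum_r|\langle\theta_r,v_i\rangle|e^{-\lambda_r^2}\le1\quad\text{for all }i .
\end{equation}
Tolerances may always be enlarged. If the absolute column sums of $A$ are at most $S$, we have two examples.
\begin{itemize}
\item[(a)] If $|A_{ri}|\le\alpha\le S$, then $A$ has tolerance $2S^{2/3}\alpha^{1/3}$. Take the $\theta_r$ to be the standard basis, $v_i=A_{\cdot i}/(S\alpha)^{1/2}$ and $\lambda_r^2=1+\log(S/\alpha)$.
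\item[(b)] If the rows have Euclidean norm at most $\sigma$, then $A$ has tolerance $\sigma\{\log(3+S/\sigma)\}^{1/2}$. Take the $v_i$ to be the standard basis, $\theta_r=A_{r\cdot}/\sigma$ and $\lambda_r^2=\log(3+S/\sigma)$.
\end{itemize}
The next lemma is a local variant of the bound of \citet{ban}: the total number of rows plays no role. Its second half is the digit-by-digit rounding of \citet{lsv}.

\begin{lemma}\label{lem:round}
Let a finite index set be divided into groups, and let $z$ have entries in $[0,1]$ and an integer sum on each group. Given at most three matrices with tolerances, there is a $0$--$1$ vector $\chi$ with the same group sums such that $|\{A(\chi-z)\}_r|\le1000\tau_r$ for every row of each matrix.
\end{lemma}

\begin{proof}
Consider one matrix first. By adding a coordinate orthogonal to the $v_i$, we may assume $\|\theta_r\|_2=1$. Let $Z$ be a standard Gaussian vector conditioned on
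\[
\mathcal K=\{x:|\langle\theta_r,x\rangle|\le3\lambda_r\text{ for all }r\}.
\]
For a unit vector $\theta$, the density of $\langle\theta,Z\rangle$ at $y$ is the standard normal density times an even function of $y$. This function is log-concave by Pr\'ekopa's theorem, and so it is nonincreasing in $|y|$. Hence $E|\langle\theta,Z\rangle|\le1$, and the density is at most $e^{-y^2/2}$ for $|y|\ge1$. For $v=v_i/9$, the total variation distance between $Z$ and $Z+v$ is therefore at most
\[
\Pr(Z+v\notin\mathcal K)+E|\langle Z,v\rangle|+\frac{\|v\|_2^2}{2}
\le\sum_r|\langle\theta_r,v\rangle|e^{-2\lambda_r^2}+\frac19+\frac1{162}<\frac13 .
\]
The strict inequality survives if we condition $Z$ on a large ball and replace the $v_i/9$ by nearby rational vectors. Rounding $Z$ to a fine grid containing those vectors keeps its mean zero and does not increase the distances. The quoted lemma and a passage to the limit give signs with $\sum_i\varepsilon_iv_i/54\in\mathcal K$, that is, $|\langle\theta_r,\sum_i\varepsilon_iv_i\rangle|\le162\lambda_r$.

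Now suppose that $2^qz$ is an integer vector, with $q\ge1$. Each group has an even number of indices at which $2^qz$ is odd. Pair them within groups. The vectors $(v_i-v_j)/2$ of the pairs also have norm at most $1$ and satisfy the inequality in \eqref{eq:tol}, so we may sign them as above. Add $\pm2^{-q}$ to $z_i$ and $\mp2^{-q}$ to $z_j$ accordingly. This lowers $q$ by one and changes row $r$ by at most $324\cdot2^{-q}\tau_r$. The total change is at most $324\tau_r$. Dyadic vectors are dense among those with the given group sums, so the same bound holds for every $z$. For three matrices, concatenate their vectors $v_i$ and divide by $3$.
\end{proof}

\subsubsection*{Expected counts}

At each moment, entry $x_{a,l}$ has a provisional law $\mu_{a,l}$. Write $\nu(G)$ for the uniform law on $G$. Spare entries and entries of completed columns have point masses. Initially, $\mu_{a,l}=\nu(G_c)$ in a long class, and $\mu_{a,l}=\nu(G_c\cap B)$ in a short class, where $B$ is the prescribed bin. An item in a block with levels $G$ has law $\nu(G)$. During Step 1, a run of a long slice $j$ has the average of the laws of the items $(j,B)$. These conventions agree when one step passes to the next.

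A \emph{part} is a slice, a band or the whole design, so a run lies in at most three parts. For a part $X$, define the measure
\[
\Phi_X=\sum_{a\in X}\mu_{a,1}\otimes\cdots\otimes\mu_{a,p}.
\]
On a box in completed columns, $\Phi_X$ is the actual number of runs. For each $u$ with $k\ge2$, we follow $\Phi_X$ on two families of boxes. The \emph{test boxes} of a part $X$ are the anchored boxes whose corners are multiples of $2^{-q}$, where $q=\lceil\log_2|X|\rceil$. If $X$ is a slice or the whole design and $|X|\ge H^k$, its \emph{large cubes} are the cells of the grid in the factors $u$ with side $\omega=1/\lfloor|X|^{1/k}/H\rfloor$. We shall maintain
\begin{align}
\bigl|\Phi_X(R)-|X|\vol(R)\bigr|&\le C'(\log2|X|)^{k+1/2}&&\text{for test boxes},\label{eq:box}\\
\Phi_X(R)&\ge H^2/8-C'&&\text{for large cubes}.\label{eq:cube}
\end{align}
Any anchored box lies between two test boxes, the smaller possibly empty, whose volumes differ by at most $k/|X|$. By inclusion and exclusion, \eqref{eq:box} thus extends to all half-open boxes in the factors $u$, with a larger $C'$.

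\begin{lemma}\label{lem:init}
The initial laws satisfy \eqref{eq:box} and \eqref{eq:cube}.
\end{lemma}

\begin{proof}
Every class contributes $N_c\,\nu(G_c)^{\otimes p}$; for a short class this holds because all products of bins are used equally often. Write $\nu(G_c)((0,y])=y+e_c(y)/N_c$, where $|e_c|\le1$.

Let $X$ be a band or the whole design, and expand $\sum_cN_c\prod_{l\in u}\{y_l+e_c(y_l)/N_c\}$ over its classes. By Proposition~\ref{pro:levels}, $|\sum_ce_c(y)|\le2$, so the terms linear in the $e_c$ total at most $2p$ in absolute value. The higher terms total at most $2^p\sum_c1/N_c\le2^p(1+\log|X|)$, since the $m_c$ are distinct. Spare runs add an error of at most $n_0$. For a long slice the error is at most $p$, and for a short slice at most $M$. This proves \eqref{eq:box}.

An interval of length $\omega$ in $(0,1]$ has $\nu(G_c)$-measure at least $\omega-2/N_c$, which is at least $\omega/2$ if $N_c\ge4/\omega$. A slice that has large cubes is long and satisfies this condition. For the whole design, the classes that fail it hold at most $16/\omega^2\le16n/H^2\le n/4$ runs, and $n_0\le H^2/4\le n/4$. In both cases $\Phi_X(R)\ge(|X|/2)(\omega/2)^k\ge H^2/8$.
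\end{proof}

A \emph{move} in column $l$ consists of a vector $z$ as in Lemma~\ref{lem:round} and signed measures $\psi_{i,a}$, such that choosing $\chi$ adds $\sum_i(\chi_i-z_i)\psi_{i,a}$ to $\mu_{a,l}$. It has \emph{size} $(S,\alpha)$, where $\alpha\le S$, if for each $i$,
\[
\sum_a\|\psi_{i,a}\|_1\le S,\qquad\sum_a\sup_{I\text{ an interval}}|\psi_{i,a}(I)|\le\alpha .
\]

\begin{lemma}\label{lem:move}
A move of size $(S,\alpha)$ can be made so that $\Phi_X$ changes by at most $C(S\alpha)^{1/2}(\log2|X|)^{k+1/2}$ on test boxes and by at most $CS^{2/3}\alpha^{1/3}$ on large cubes. At the same time, the conclusion of Lemma~\ref{lem:round} can be required for one extra matrix with tolerances.
\end{lemma}

\begin{proof}
Let $\Psi_{i,X}$ be $\Phi_X$ with each $\mu_{a,l}$ replaced by $\psi_{i,a}$. The change in $\Phi_X$ is $\sum_i(\chi_i-z_i)\Psi_{i,X}$. For fixed $i$, put $\alpha_X=\sup_R|\Psi_{i,X}(R)|$, the supremum being over boxes. Then $\alpha_X\le\alpha$, $\sum_X\alpha_X\le3\alpha$ and $\sum_X\|\Psi_{i,X}\|_1\le3S$. So example (a) applies to the large cubes, with column sums at most $3\cdot2^pS$.

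For test boxes we use the usual dyadic factorization. Put $\sigma^2=3\cdot2^pS\alpha$. For each pair $(X,u)$, the dyadic boxes with all sides at least $2^{-q}$ form $(q+1)^k$ partitions. Let $v_i$ have the entry $\Psi_{i,X}(R)/\{\sigma(q+1)^{k/2}\}$ for each $X$, $u$ and such dyadic box $R$. Then $\|v_i\|_2\le1$. A test box $R$ is a disjoint union of at most $(q+1)^k$ of these boxes. Let $\theta_R$ be their indicator vector divided by $(q+1)^{k/2}$, so that
\[
\Psi_{i,X}(R)=\sigma(q+1)^k\langle\theta_R,v_i\rangle .
\]
Each $(X,u)$ has at most $(2|X|)^k$ nonempty test boxes. With $\lambda_R^2=\log\{3\cdot2^p(2|X|)^k\}$, the sum in \eqref{eq:tol} is at most $\alpha/\sigma\le1$. The tolerance is thus $\sigma(q+1)^k\lambda_R$, and Lemma~\ref{lem:round} finishes the proof.
\end{proof}

Splitting any number of blocks at once is a move. If the levels $G$ are divided into $G^1$ and $G^0$, the items of the block form a group with $z_i=|G^1|/|G|$. The law of item $i$ changes by $(\chi_i-z_i)\delta$, where $\delta=\nu(G^1)-\nu(G^0)$. So the move has size $(2,2)$. When the block is halved, counting levels gives
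\begin{equation}\label{eq:delta}
|\delta(I)|\le4/|G|\ \text{ for every interval }I,\qquad|\delta|\le3\nu(G).
\end{equation}
Round $h$ of Step 1 or Step 2 therefore has size $(2,\min\{2,2^{2-h}\})$, and the bounds of Lemma~\ref{lem:move} are summable over $h$. All moves below are made by Lemma~\ref{lem:move}, and we specify only the extra matrix.

\subsubsection*{Separation}

In Lemmas~\ref{lem:s1}--\ref{lem:s4} we assume that columns $1,\ldots,l-1$ are complete and that \eqref{eq:box} holds at the start of column $l$. Call $(X,u)$ \emph{relevant} if $X$ is a slice or the whole design, $k\ge2$ and $\max u=l$. Its \emph{small cubes} are the cells of the grid in the factors $u$ with side $\eta=\epsilon|X|^{-1/k}$. Let $\Phi_X'$ be $\Phi_X$ with the spare runs omitted.

\begin{lemma}\label{lem:s1}
If $M$ is large and then $\epsilon$ is small, Step 1 can be carried out so that $\Phi'_X(R)\le\beta:=(8\cdot6^pQ^2)^{-1}$ for every relevant $(X,u)$ and small cube $R$.
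\end{lemma}

\begin{proof}
We first bound $\Phi'_X(R)$ before Step 1. Here $o(1)$ refers to $\epsilon\to0$ with $p,L,M$ fixed, uniformly in everything else. Write $R=R'\times I$, where $I$ is the side in factor $l$, and let $\#Y$ count the runs of $Y$ in $R'$. One completed column shows that
\[
\#Y\le|Y|\eta+4\le|Y|\epsilon+4
\]
for every part or class $Y$. By this bound if $k=2$, and by \eqref{eq:box} if $k\ge3$, every part satisfies
\[
\#Y\le|Y|\eta^{k-1}+C'(\log2|Y|)^p .
\]
In particular $\eta\,\#X\le\epsilon^k+C'\epsilon=o(1)$. Also $\mu_{a,l}(I)\le\eta+2/N_c$ in a long class, and $\mu_{a,l}(I)\le M\eta+2/r_c$ in a short class. The terms containing $\eta$ contribute $o(1)$ to $\Phi'_X(R)$. It remains to sum the terms $2/N_c$ and $2/r_c$.

For a long slice they total at most $2\epsilon+8/M$, and for a short slice at most $2M/M_1$. For the whole design, the short classes give at most $M(2M\epsilon+8/M_1)$. The long classes give at most
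\[
\sum_{2^{s+1}>M}2^{1-s}\,\#Y_s\le\eta^{k-1}\sum_s2^{1-s}|Y_s|
+\sum_{2^{s+1}>M}2^{1-s}\min\{4^{s+1}\epsilon+4,\ C'(s+1)^p\}.
\]
The first term on the right is at most $\epsilon n^{-1/2}\cdot4(2n)^{1/2}=o(1)$. The second is at most $32/M+o(1)$ by dominated convergence. In all cases $\Phi_X'(R)\le40/M+o(1)$.

In each round of Step 1, let the extra matrix record the changes of all these $\Phi'_X(R)$. Its absolute column sums are at most $2^{p+2}$. A long slice is Latin in the completed columns, so the fraction of its runs in $R'$ is at most $\epsilon+2/M\le3/M$. By \eqref{eq:delta}, the entries in round $h$ are at most $12\cdot2^{-h}/M$ in absolute value. By example (a), the total change is at most $CM^{-1/3}$. The lemma follows.
\end{proof}

For distinct runs $a$ and $b$, let $\eta_{ab}$ be the largest value of $\epsilon|X|^{-1/k}$ over the relevant $(X,u)$ such that
\[
a,b\in X,\qquad\|x_a-x_b\|_{u\setminus\{l\}}<\epsilon|X|^{-1/k}.
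\]
Put $\eta_{ab}=0$ if there is no such pair or if $a=b$. Our aim in column $l$ is
\begin{equation}\label{eq:gap}
|x_{a,l}-x_{b,l}|\ge\eta_{ab}\quad\text{for all }a,b .
\end{equation}
Regard each spare run, with its level, as a block, a leaf and a piece by itself. The distance between two leaves or pieces is the least distance between their levels. Runs $a$ and $b$ are \emph{rivals} if they lie in different leaves whose distance is less than $\eta_{ab}$. The idea of controlling conflicts through repeated halving goes back to \citet{alon}.

\begin{lemma}\label{lem:s2}
If $L$ is large, Step 2 can be carried out so that every run has at most $\Delta$ rivals.
\end{lemma}

\begin{proof}
The level sets of the leaves are known at the start of Step 2. Let $\Lambda(g)$ be the one containing level $g$. For each run $a$ and each level $g$ of its current block, put
\[
U(a,g,b)=\{g':\dist(\Lambda(g),\Lambda(g'))<\eta_{ab}\},\qquad
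d(a,g)=\sum_b\mu_{b,l}(U(a,g,b)).
\]
At the end of the step, $d(a,g)$ is at least the number of rivals of $a$.

At the start, for each $b$ that is not spare,
\[
\mu_{b,l}(U(a,g,b))\le2Q\sum_{g''\in\Lambda(g)}\mu_{b,l}\bigl((g''-\eta_{ab},g''+\eta_{ab})\bigr).
\]
Group these $b$ by a pair $(X,u)$ attaining $\eta_{ab}$. There are at most $2^{p+1}$ groups. For fixed $g''$, the measures in one group sum to at most $3^p\beta$, because a cube of side $2\eta$ meets at most $3^p$ small cubes. These $b$ thus contribute at most $4Q^22^{p+1}3^p\beta=1$. By \eqref{eq:const}, each completed column has at most one spare run at distance less than $\epsilon$ from $a$. Hence initially $d(a,g)\le p$.

Consider round $h$, and put $N=2^hQ$. All blocks have size at most $2N$, and those being halved have size at least $N$. Suppose that all $d(a,g)\le d^*$, where $1\le d^*\le Q$. The extra matrix has a row for each $(a,g)$, with entry $\delta(U(a,g,b))$ in column $b$, where $\delta$ belongs to the block of $b$. By \eqref{eq:delta}, its absolute row sums are at most $3d^*$. Since $g'\in U(a,g,b)$ exactly when $g\in U(b,g',a)$, the absolute sum of column $b$ is at most
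\[
3\cdot2N\int d(b,g')\,\mu_{b,l}(dg')\le6Nd^* .
\]

To bound a single entry, rank the levels in the block of $b$. Its leaves are the residue classes of ranks modulo $2^h$. The levels at distance less than $\eta_{ab}$ from $\Lambda(g)$ form at most $2Q$ strings of consecutive ranks, so their residues form at most $2Q$ cyclic arcs. The ranks with residues in one arc form at most $2Q+1$ strings. By \eqref{eq:delta}, each entry has absolute value at most $\gamma_h=\min\{1,24Q/2^h\}$.

Example (b) now applies with $\sigma^2=3d^*\gamma_h$. Each $d(a,g)$ grows by at most $C(d^*\gamma_h\log N)^{1/2}$, and halving creates no new pairs $(a,g)$. So $\sqrt{d^*}$ grows by at most $C(\gamma_h\log N)^{1/2}$. Summing over $h$ gives $\sqrt{d^*}\le\sqrt p+C(\log Q)^{3/2}$. For large $L$ this keeps $d^*\le\Delta\le Q$ throughout.
\end{proof}

A block of width $w$ and size $N$ formed at the start of Step 2 has one level in each of $N$ consecutive intervals of length $w/N$. If its height is $h$, consecutive levels of one of its leaves differ in rank by $2^h\ge2$. Their distance therefore lies in
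\begin{equation}\label{eq:space}
[\,w/(4Q),\ 2w/Q\,],
\end{equation}
and is at least $2\epsilon$ by \eqref{eq:const}.

A \emph{threat} to a non-spare piece $P$ is a pair of rivals $(a,b)$ such that $a$ is in $P$, the piece of $b$ is at distance less than $\epsilon$ from $P$, and that piece is spare or at least as wide as $P$.

\begin{lemma}\label{lem:s3}
Step 3 can be carried out in at most $L^3$ moves of size $(2,2)$ so that every non-spare piece has at most $K/4$ threats.
\end{lemma}

\begin{proof}
Divide the non-spare leaves into $L^2$ batches so as to minimize the number of rival pairs within batches. A leaf takes part in at most $2Q\Delta$ rival pairs. Moving it to another batch cannot help, so at most $2Q\Delta/L^2=K/1000$ of these pairs lie within its batch.

Fix the levels of the pieces. For a piece $P$ of width $w$, let $U_P$ be the set of levels of all pieces at distance less than $\epsilon$ from $P$. Put
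\[
T(P)=\sum\mu_{a,l}(P)\,\mu_{b,l}(U_P).
\]
The sum is over rivals $(a,b)$ with $a$ in the leaf of $P$, and with $b$ either spare or in a leaf of width at least $w$ in another batch. At the end of Step 3, $T(P)$ counts the threats to $P$ that do not come from its own batch.

Initially $\mu_{a,l}(P)\le2/L$. By \eqref{eq:space}, the points within $\epsilon$ of $P$ lie in an interval of length $5w/L$. A leaf of width at least $w$ has at most $20K+1$ levels there, and hence at most $25K$ levels in $U_P$. So $\mu_{b,l}(U_P)\le25/L$ if $b$ is not spare. At most $2K$ spare levels lie in $U_P$. Thus initially
\[
T(P)\le2Q\Delta\cdot\frac2L\cdot\frac{25}L+2K\Delta\cdot\frac2L\le\frac K{16}.
\]

Treat the batches in turn. For each, use $L-1$ moves, each of which splits one piece off every leaf of the batch. In such a move at most one factor in each term of $T(P)$ changes, so the change in $T(P)$ is linear in $\chi-z$. Let the extra matrix record these changes. A run appears in at most $2L\Delta$ terms in all, so example (a) gives the tolerance $4L\Delta$. Each move changes $T(P)$ by at most $2L^2$, and all moves together by at most $2L^5\le K/16$. The number of threats is at most $K/1000+K/8\le K/4$.
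\end{proof}

Choosing harmless shifts greedily would now give \eqref{eq:gap}, but the biases of the many pieces could add up. We therefore avoid the threats while keeping almost all of the laws $\mu_{a,l}$ exactly as they are.

\begin{lemma}\label{lem:s4}
Step 4 can be carried out so that \eqref{eq:gap} holds, by changing the laws of at most $C'$ runs and then making at most $C'$ moves of size $(C',C')$.
\end{lemma}

\begin{proof}
Link two non-spare pieces if they contain a pair of rivals. This graph has degree at most $2K\Delta$, so it has a proper coloring with $2K\Delta+1$ colors. We draw random shifts in stages, by decreasing width and, for equal widths, by color. There are at most $M(2K\Delta+1)$ stages, and linked pieces belong to different stages. Spare runs count as placed beforehand.

Call a shift of $P$ forbidden if it puts a run of $P$ at distance less than $\epsilon$ from a rival placed earlier. Such a pair is a threat to $P$. The levels of $P$ are at least $2\epsilon$ apart, so each threat forbids at most one shift. The random set $F_P$ of forbidden shifts thus has at most $K/4$ elements. We arrange inductively that no forbidden shift is used and that every shift of every non-spare piece has probability at most $2/K$.

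If a spare run takes part in a threat to $P$, draw the shift uniformly from those not in $F_P$. This meets both requirements.

Otherwise, a given threat forbids a given shift only if the rival takes one particular level, which has probability at most $2/K$. Each shift therefore lies in $F_P$ with probability at most $1/2$. It follows that every nonempty set $\Sigma$ of shifts satisfies
\[
\Pr(\Sigma\not\subset F_P)\ge|\Sigma|/|P|.
\]
Indeed, the left side is always at least $1/2$, and it equals $1$ if $|\Sigma|>|P|/2$. By the weighted form of Hall's theorem, $F_P$ can be coupled with an exactly uniform shift that never lies in $F_P$. Draw the shift from its conditional law given $F_P$ under this coupling.

Every outcome satisfies \eqref{eq:gap}. Runs in one leaf are at least $2\epsilon$ apart, rivals are at least $\epsilon$ apart, and all other pairs satisfy \eqref{eq:gap} by the definition of rivals. Replace each $\mu_{a,l}$ by the law of $x_{a,l}$ in this process. Only pieces threatened by spare runs are affected, and they hold at most $2Kn_0\Delta\le C'$ runs.

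It remains to select an outcome. Realize the process by independent random tables $\xi_P$, where $\xi_P$ lists a shift for each possible value of $F_P$. The degree of the graph and the number of stages are bounded. So each entry $x_{a,l}$ depends on at most $C'$ tables, and each table influences at most $C'$ entries. Divide the tables into at most $C'$ families so that no entry depends on two tables of one family.

Fix the families one at a time, letting $\mu_{a,l}$ be the conditional law of $x_{a,l}$ given the tables already fixed. Fixing a family is a move. Its groups are the tables, its indices $i$ are their values of positive probability, and $z_i$ is that probability. The measure $\psi_{i,a}$ is the law of $x_{a,l}$ given also the value $i$ if the table influences $a$, and is zero otherwise. This move has size $(C',C')$.
\end{proof}

\subsubsection*{The main results}

\begin{proof}[Proof of Theorem~\ref{the:main}]
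By Lemma~\ref{lem:init}, \eqref{eq:box} and \eqref{eq:cube} hold initially. Suppose that they hold at the start of column $l$, and complete the column by Lemmas~\ref{lem:s1}--\ref{lem:s4}. The bounds of Lemma~\ref{lem:move} form geometric series in Steps 1 and 2. Steps 3 and 4 use at most $C'$ moves of size $(C',C')$, and changing the laws of $C'$ runs changes each $\Phi_X(R)$ by at most $C'$. So \eqref{eq:box} and \eqref{eq:cube} hold after column $l$, with a larger $C'$.

None of the resulting constants depends on $\epsilon$ or $H$. We may therefore fix $\epsilon$ small enough for Lemma~\ref{lem:s1} in all $p$ columns, and $H$ so large that the final bound in \eqref{eq:cube} is positive. Both then depend only on $p$.

In the completed design, $\Phi_X$ counts the runs of $X$, so \eqref{eq:box} gives (iii). If $m\ge H^k$, every large cube contains a run of $X$, and $\fil_u(X)\le\omega\le2Hm^{-1/k}$. If $m<H^k$, the bound $\fil_u(X)\le 2Hm^{-1/k}$ is trivial. This gives (ii). For (i), take distinct $a,b\in X$ and let $l=\max u$. Either $\|x_a-x_b\|_{u\setminus\{l\}}\ge\epsilon m^{-1/k}$, or $\eta_{ab}\ge\epsilon m^{-1/k}$ in column $l$ and \eqref{eq:gap} applies.
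\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:corr}]
By the Latin property, each column of $X$ has mean $1/2+O(1/m)$ and variance $1/12+O(1/m)$. By Theorem~\ref{the:main}(iii) with $k=2$ and the Koksma--Hlawka inequality, the mean product of two columns is $1/4+O((\log2m)^{5/2}/m)$. This proves the claim for large $m$. For bounded $m$ it is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:fail}]
(i) The counting error of $X$ in a box is that of the whole design minus those of the removed slices. Apply Theorem~\ref{the:main}(iii) to each.

(ii) Fix a factor in $u$. Let $e_j(y)$ be the number of entries of slice $j$ in $(0,y]$ for that factor, minus $n_jy$. Since $|e_j(y)|$ is at least the distance from $n_jy$ to the nearest integer, $\int_0^1|e_j(y)|\,dy\ge1/4$. So some $y$ has $\sum_j|e_j(y)|\ge t/4$. The terms of one sign contribute at least $t/8$, and hence some set of at most $t_0$ of them contributes at least $t_0/8$. Removing these slices changes the counting error at $y$ by at least $t_0/8$. Thus either removing them or removing no slice leaves an error of at least $t_0/16$.
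\end{proof}

\end{document}
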